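# Persistent heterogeneity forces chaos in the mean-field limit of finely tuned tanh networks under common input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Critically balanced networks with finely tuned synapses have been reported to possess coherent states, in which input to $\sqrt N$ neurons removes chaos while the neurons keep distinct waveforms. We show that these two properties are incompatible in the mean-field limit. We consider tanh networks whose Gaussian weights are tuned to zero row sums, and allow the mean activity to follow any time course. Every mean-field solution whose time-averaged variance across neurons, $\overline D$, is positive has a Lyapunov exponent of at least $c\overline D^{\,p}$. A corresponding bound holds for large networks started from independent Gaussian states, on each fixed time interval. It is uniform over common inputs, strengths of balance, and stimuli to $o(N)$ neurons. We determine the best exponent $p$ within a factor of four: when the random coupling lies strictly between the harmonic numbers $H_k$ and $H_{k+1}$, it lies between $2k$ and $8k$. The inputs that limit the bound oscillate rapidly among levels given by Gauss–Legendre nodes. Within the mean-field theory at supercritical coupling, we also exclude stable limit cycles of the unstimulated network and find the sharp number of stimulated neurons needed for a non-chaotic periodic response.

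## I. INTRODUCTION

Cortical activity has structure on two scales. Populations oscillate together, and individual neurons follow their own patterns around the common rhythm. For these patterns to carry a reproducible message, the neurons must differ from one another, and small perturbations must not grow. Whether a recurrent circuit can meet both requirements depends on its connectivity and its input.

The mean-field theory (MFT) of random networks is the standard setting for this question. Strong coupling produces chaos [1]. Inputs that differ among neurons can suppress this chaos and leave the activity heterogeneous [2–5]. Common inputs can be much less effective [6].

Hayakawa and Fukai [7] studied networks at the critical balance between excitation and inhibition, where a stimulus to only $\sqrt N$ neurons moves the mean activity by $O(1)$. In their *finely tuned* model, the random weights onto each neuron sum to zero, as in Ref. [8]. They drew two conclusions about this model. Without a stimulus, its occasional regular oscillations appeared to be finite-size effects. With a stimulus, it appeared to have stable coherent states from which $O(1)$ signals could be read out.

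Both conclusions rest on simulations and on numerical stability tests of single orbits. The authors left the existence of stable autonomous limit cycles open, because they could not examine every waveform. The difficulty is that a time-dependent mean activity destroys the stationarity used in the classical analysis [1]. It also makes the nonlinear response coefficients change sign, so their effects may cancel over time.

In this study, we treat all waveforms at once, for tanh neurons with Gaussian random weights. We prove that heterogeneity which persists in the MFT forces a positive Lyapunov exponent, bounded below by a power of the variance. Within the MFT, this confirms the first conclusion and corrects the second: a stimulus can remove chaos only by removing the time-averaged variance, and with it the $O(1)$ read-out. We transfer the bound to large networks on fixed time intervals. We then construct inputs that exploit the cancellations and show that the power in the bound is optimal up to a factor of four.

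## II. MODEL

The network has two populations of $N$ neurons. With $n=2N$ and $\phi=\tanh$, its state $h\in\mathbb R^n$ obeys

$$
\dot h=-h+W\phi(h)+\big[b^{T}\phi(h)+I_{\rm c}(t)\big]\mathbf 1+I(t),\qquad W=\frac{\sigma}{\sqrt n}\,\mathcal J\Pi . \tag{1}
$$

Here $\sigma>0$, the entries of $\mathcal J$ are independent standard Gaussians, and $\Pi$ subtracts the mean within each population. The scalar $I_{\rm c}$ is a common input. The vector $I$ is supported on a set of at most $s_n$ neurons, where $s_n=o(n)$ is a given sequence. Both inputs are locally integrable. The finely tuned model of Ref. [7] has $\sigma=\sqrt2\sigma_0$, $b_j=\pm g_0/\sqrt N$, $I_{\rm c}=0$ and $s_n=\sqrt N$.

Initially $h(0)=m(0)\mathbf 1+x(0)$, where the $x_i(0)$ are independent $\mathcal N(0,D_0)$ variables, independent of $\mathcal J$, and $D_0>0$. We call $(m(0),b,I_{\rm c},I)$ a *protocol*. It may be arbitrarily large, and it may be chosen with knowledge of $\mathcal J$ and $x(0)$.

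Define the mean activity by $\dot m=-m+b^T\phi(h)+I_{\rm c}$, and the filtered stimulus by $\dot v=-v+I$, $v(0)=0$. The microscopic part $x=h-m\mathbf 1-v$ satisfies

$$
\dot x=-x+W\phi(m\mathbf 1+v+x). \tag{2}
$$

We compare the two quantities

$$
D_n(t)=\frac1n|x(t)|^2,\qquad G_n(t)=\frac1n\Big\|\frac{\partial h(t)}{\partial h(0)}\Big\|_F^2 . \tag{3}
$$

The first measures heterogeneity. The second is the mean-square amplification of an infinitesimal random perturbation, with $b$, $I_{\rm c}$ and $I$ held fixed. It includes the feedback through the mean activity.

## III. MEAN-FIELD THEORY

### A. Microscopic fluctuations under an arbitrary drive

A *drive* is a measurable family $(\nu_t)$ of probability measures on $\mathbb R$. It defines the activation

$$
\phi_t(x)=\int\phi(m+x)\,\nu_t(dm).
$$

An ordinary mean activity corresponds to $\nu_t=\delta_{m(t)}$. General measures describe the limit of fast oscillation.

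A *solution* is a centered Gaussian process $(x_t)_{t\ge0}$, absolutely continuous in $L^2$, whose driving force $\eta_t=\dot x_t+x_t$ satisfies

$$
\mathbb E\,\eta_t\eta_s=\sigma^2C(t,s),\qquad C(t,s)=\operatorname{Cov}\big(\phi_t(x_t),\phi_s(x_s)\big). \tag{4}
$$

For $D(t,s)=\mathbb E\,x_tx_s$, this is the equation $(1+\partial_t)(1+\partial_s)D=\sigma^2C$ of Ref. [7]. Fine tuning is the reason that a covariance appears here in place of a second moment. We impose no boundary condition, so fixed points, periodic states and transients are all included. We write

$$
D(t)=D(t,t),\qquad \overline D_T=\frac1T\int_0^TD(t)\,dt,\qquad \overline D=\limsup_{T\to\infty}\overline D_T .
$$

Either $D(t)$ vanishes identically, in which case the solution is *synchronous*, or it never vanishes [Eq. (A3)].

### B. Growth of perturbations

The covariance of a microscopic random perturbation is determined by

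$$
e^{t+s}K(t,s)=1+\sigma^2\int_0^t\!\!\int_0^s e^{t'+s'}A(t',s')K(t',s')\,ds'dt',\qquad A(t,s)=\mathbb E\,\phi_t'(x_t)\phi_s'(x_s). \tag{5}
$$

The same kernel $A$ enters the stability analysis of Ref. [7]. With $K(t)=K(t,t)$, the mean-field Lyapunov exponent is

$$
\lambda=\limsup_{T\to\infty}\frac{\log K(T)}{2T}.
$$

### C. Relation to the network

For each drive and each $D_0$, Appendix D constructs a *standard solution*, in which $x_0\sim\mathcal N(0,D_0)$ is independent of $\eta$. Let $\Phi(t,s)$ be the propagator of Eq. (2) linearized at fixed $m$ and $v$.

**Proposition 1.** *Fix $T$. In probability as $n\to\infty$, uniformly over protocols and over $t\le T$,*

$$
|D_n(t)-D(t)|+\big|n^{-1}\|\Phi(t,0)\|_F^2-K(t)\big|\to0,
$$

*where $D$ and $K$ belong to the standard solution for the realized mean activity.*

Because the convergence is uniform, we do not need the probability law of $m$.

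## IV. RESULTS

Let $H_k=1+\frac12+\dots+\frac1k$. Throughout, $k\ge1$ is an integer. The letters $c$ and $M$ denote positive constants that may change between lines.

### A. A lower bound on the Lyapunov exponent

**Theorem 1.** *Let $\sigma<H_{k+1}$, $p>8k$ and $D_*>0$. There are constants $c,M$, depending only on $\sigma,k,p,D_*$, such that for every drive, every solution with $0<D(0)\le D_*$ satisfies*

$$
K(T)\ge\frac{D(T)}{D(0)}\,(2+T)^{-M}\exp\big(cT\overline D_T^{\,p}\big)\qquad(T>0), \tag{6}
$$

$$
\max_{t\le T}K(t)\ge T^{-M}\exp\big(cT\overline D_T^{\,p}\big)\qquad(T\ge2). \tag{7}
$$

*In particular, $\lambda\ge c\overline D^{\,p}$ whenever $\overline D>0$.*

Since $H_k\to\infty$, every coupling strength is covered. The constants do not depend on the amplitude, speed or regularity of the drive.

For fixed points, instability follows from the Gaussian Poincaré inequality: $D=\sigma^2\operatorname{Var}\phi(m+x)<\sigma^2D\,\mathbb E\phi'(m+x)^2$. For a general drive, we must show that the gap in this inequality accumulates at a positive rate despite changes of sign.

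The proof has three steps [Appendices A and B]. First, we expand $D$ and $K$ in iterated integrals, and find that each nonlinear factor has at least twice as much weight in $K$ as in $D$. Second, we keep only the nonlinear factors that occur in adjacent pairs. A symmetrized pair is a perfect square, so these terms cannot cancel, and their many possible positions give exponential growth. Third, an identity for Legendre polynomials shows that tanh cannot be made very nearly linear while its gain is high enough to sustain the variance.

### B. Consequences for large networks

**Theorem 2.** *Let $\sigma<H_{k+1}$ and $p>8k$. There are constants $c,M$, depending only on $\sigma,k,p,D_0$, with the following property. For each fixed $T\ge2$, with probability tending to one as $n\to\infty$, all protocols simultaneously satisfy*

$$
\max_{t\le T}G_n(t)\ge T^{-M}\exp\Big[cT\Big(\frac1T\int_0^TD_n(t)\,dt\Big)^{p}\Big]. \tag{8}
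$$

The proof is in Appendix D. The read-out of Ref. [7] is $\gamma=N^{-1}r^T\Pi\phi(h)$ with $|r_i|\le1$. It obeys $|\gamma|\le2\sqrt{D_n}+4\sqrt{s_n/n}$. On the event in Theorem 2, any protocol that keeps $G_n\le G$ on $[0,T]$ therefore has

$$
\frac1T\int_0^T\gamma(t)^2dt\le M\Big(\frac{\log(GT)}{T}\Big)^{1/p}+o(1).
$$

Thus, when $n\to\infty$ before $T\to\infty$, no stimulus to $o(N)$ neurons gives both a sustained read-out and subexponential amplification. This holds even if each stimulated neuron receives its own waveform, designed for the given connectivity.

### C. Periodic states and the number of stimulated neurons

Suppose that $\kappa\sqrt N$ excitatory neurons receive the same stimulus, whose filtered form is now a scalar $v(t)$. The MFT of Ref. [7], where $\kappa=1$, supplements Eq. (4) with

$$
\dot m=-m+\sqrt2g_0\chi(t)+\kappa g_0\,\mathbb E\big[\phi(m+v+x_t)-\phi(m+x_t)\big]. \tag{9}
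$$

The random force $\chi$ is generated from the covariance $C(t,s)$. We use only that it vanishes for a synchronous solution.

**Corollary 1.** *Let $\sigma>1$, $\kappa,g_0\ge0$ and $m_c=\operatorname{arcosh}\sqrt\sigma$. Suppose a solution of Eqs. (4) and (9) has periodic or constant $m(t)$ and $D(t)$, and $\lambda\le0$. Then it is synchronous, and*

$$
\kappa g_0>\frac{m_c}{1-\tanh m_c}. \tag{10}
$$

*Conversely, if Eq. (10) holds, a sufficiently large constant stimulus gives a synchronous fixed point with $\lambda<0$.*

*Proof.* A periodic $D(t)$ that is not identically zero has $\overline D>0$, which Theorem 1 excludes. For $D\equiv0$, Eqs. (A4) and (A5) give $\lambda=\sigma\overline{\phi'(m)}-1$, where the bar is the time average. Hence $\max|m|\ge m_c$. At a time where $|m|$ is largest, $\dot m=0$, and Eq. (9) gives $|m|<\kappa g_0(1-\tanh|m|)$. This implies Eq. (10).

Conversely, for large $v$ the function $-m+\kappa g_0[\phi(m+v)-\phi(m)]$ is positive at $m_c$ and strictly decreasing for $m>0$. Its zero exceeds $m_c$, so $\lambda<0$ there. ∎

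Taking $\kappa=0$ answers the question left open in Ref. [7]. For $\sigma>1$ and every $g_0$, the unstimulated finely tuned MFT has no stable fixed point or limit cycle. For the parameters $(\sigma_0,g_0)=(1.15,4)$ used there, the threshold in Eq. (10) is about $0.48\sqrt N$ neurons.

### D. Inputs that make chaos weak

The growth of the exponent in Theorem 1 with $\sigma$ is unavoidable.

**Theorem 3.** *Let $\sigma>H_k$. There are constants $c,M$ such that, for every sufficiently small $\varepsilon>0$, some time-independent, finitely supported drive has a standard solution with $D(0)=\varepsilon$ and*

$$
D(t)\le\varepsilon,\qquad\liminf_{T\to\infty}\overline D_T\ge c\varepsilon,\qquad K(T)\le(2+T)^Me^{M\varepsilon^{2k}T}. \tag{11}
$$

*On any fixed time interval and to any fixed accuracy, $D$ and $K$ are matched by $D_n$ and $G_n$ with probability tending to one, using $b=0$, $I=0$ and a smooth periodic $I_{\rm c}$.*

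The drive places $\tanh m$ at zeros of Legendre polynomials. This cancels the Taylor coefficients of the effective activation from order $2$ to order $2k$ [Appendix C].

Let $p(\sigma)$ be the infimum of the exponents for which $\lambda\ge c\overline D^{\,p}$ holds, with one constant $c>0$, for all drives and all solutions with $D(0)\le1$ and $\overline D>0$. Theorems 1 and 3 give

$$
2k\le p(\sigma)\le8k\qquad\text{for }H_k<\sigma<H_{k+1}. \tag{12}
$$

Hence $p(\sigma)$ is of order $e^{\sigma}$ at strong coupling.

## V. DISCUSSION

In the mean-field limit of the finely tuned tanh network, a common drive has two possible outcomes. Either the time-averaged variance across neurons vanishes, or perturbations grow exponentially. The choice of waveform can make this growth very slow, but only to the extent described by Eq. (12).

### A. Closely related results

Culp and Nicola [9] computed the conditional Lyapunov exponents of the synchronous solution of row-balanced networks under common input. The formula for $\lambda$ in the proof of Corollary 1 is the large-size form of theirs. Takasu, Gast and Kennedy [10] showed that, in undriven networks with saturating activations, row balance promotes chaos and complete balance removes the time-averaged preactivations. Engelken *et al.* [6] developed a nonstationary MFT for common input to inhibition-dominated networks. Clark [11] gave a theory of the Lyapunov spectrum of the classical model. References [12,13] relate collective states of finely tuned networks to the leading eigenvalues of the weights. We know of no earlier lower bound that covers heterogeneous solutions under arbitrary drives.

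Several of our tools are established. Hermite expansions are standard for random networks [14]. The solution of Eq. (5) is, up to an exponential factor, a signature kernel [15], and such kernels are known to arise from wide random networks [16]. The identity for a symmetrized pair is the simplest shuffle relation for iterated integrals. The counting in Lemma 3 follows the idea that a weak reward pins a one-dimensional random walk [17]. Reshaping a nonlinearity by a fast input is the dither method of control theory [18].

### B. Interpretation of the observed coherent states

The following argument is heuristic. Around a stable synchronous solution, the $\sqrt N$ stimulated neurons add a source of order $N^{-1/2}$ to $C(t,s)$. The other neurons should then acquire distinct, reproducible waveforms of amplitude $N^{-1/4}$, which is $0.1$ at $N=10^4$. The scaling test in Ref. [7] divides the read-out by the standard deviation across neurons, so it would not reveal this decay. This would reconcile those simulations with Theorem 1.

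The coherent states of the *untuned* model are not affected by our results. There, the mean rate supplies an additional heterogeneous input, and Eq. (4) does not hold.

### C. Limitations and future extensions

Theorem 2 fixes the time interval before $n\to\infty$. It does not exclude attractors that a finite network reaches after times that grow with $n$. It assumes Gaussian weights, whereas the simulations of Ref. [7] use two-valued weights. Corollary 1 takes Eq. (9) from Ref. [7] and concerns periodic states only. The harmonic numbers are specific to tanh, and the factor of four in Eq. (12) remains open.

## APPENDIX A: ITERATED-INTEGRAL REPRESENTATION

Fix a solution with $D(0)>0$. Norms of random variables are $L^2$ norms. Put $a_j(t)=\mathbb E\,\phi_t^{(j)}(x_t)$ and $a=a_1\in(0,1]$. Each $a_j$ is bounded uniformly over drives. Mehler's formula gives

$$
C(t,s)=\sum_{j\ge1}\frac{a_j(t)a_j(s)}{j!}D(t,s)^j,\qquad A(t,s)=\sum_{j\ge0}\frac{a_{j+1}(t)a_{j+1}(s)}{j!}D(t,s)^j .
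$$

Regard $x_t$ as a vector in $L^2$, and define

$$
\tilde g_t=\bigoplus_{j\ge1}\frac{a_{j+1}(t)}{\sqrt{(j+1)!}}\,x_t^{\otimes j},\qquad B_z(t,s)=a(t)a(s)+z\langle\tilde g_t,\tilde g_s\rangle .
$$

Since $1/j!\ge2/(j+1)!$ for $j\ge1$,

$$
C(t,s)=B_1(t,s)D(t,s),\qquad A-B_2\ \text{is a positive semidefinite kernel}. \tag{A1}
$$

From $0\le\phi_t'\le1$ and $|\phi_t''|\le1$ we obtain

$$
B_1(t,t)\le A(t,t)\le\min\{a(t),\,a(t)^2+D(t)\}\le1. \tag{A2}
$$

Because $\|\eta_t\|=\sigma\sqrt{B_1(t,t)}\,\|x_t\|$,

$$
\|\dot x_t\|\le(1+\sigma)\|x_t\|,\qquad\frac{d}{dt}\log\|x_t\|\le-1+\sigma\sqrt{B_1(t,t)}. \tag{A3}
$$

Also $\|\eta_t\|\le\sigma$, so $D(t)\le\max\{D(0),\sigma^2\}$.

For a kernel $Q(t,s)=\langle g_t,g_s\rangle$ on $[0,T]$, let $S_0=1$ and

$$
S_r=\sigma^r\int_{0<t_1<\dots<t_r<T}g_{t_r}\otimes\dots\otimes g_{t_1}\,dt_1\cdots dt_r,\qquad Z[Q]=\sum_{r\ge0}\|S_r\|^2 .
$$

The number $Z[Q]$ depends only on $Q$. It increases when a positive semidefinite kernel is added, since this appends an orthogonal component to $g_t$. Iterating Eq. (5), and bounding $\|S_r\|$ by the triangle inequality, we find

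$$
K(T)=e^{-2T}Z[A],\qquad Z[Q]\le\exp\Big(2\sigma\int_0^T\sqrt{Q(t,t)}\,dt\Big). \tag{A4}
$$

Set $F(z)=Z[B_z]$. The kernel $B_z$ is represented by $a(t)\mathsf e\oplus\sqrt z\,\tilde g_t$, where $\mathsf e$ is a unit vector. Each $S_r$ splits orthogonally into *words*, according to which factors are linear (along $\mathsf e$) and which are nonlinear. Hence $F$ is a power series with nonnegative coefficients. Equation (A1) gives $Z[A]\ge F(2)$.

Introduce the measure $d\tau=\sigma a(t)\,dt$ and its mass $L=\tau([0,T])\le\sigma T$. Then

$$
F(0)=\beta(L),\qquad\beta(L):=\sum_{r\ge0}\frac{L^{2r}}{r!^2}\ge\frac{e^{2L}}{8\sqrt{1+L}} . \tag{A5}
$$

For the inequality, note that a Poisson variable of mean $L$ puts mass at least $3/4$ on at most $4\sqrt L+1$ integers, and apply Cauchy–Schwarz.

**Lemma 1.** $D(T)/D(0)\le M(1+T)e^{-2T}F(1)$.

*Proof.* Let $g_t=a(t)\mathsf e\oplus\tilde g_t$. By Eqs. (4) and (A1), the map $g_t\otimes x_t\mapsto\eta_t/\sigma$ preserves inner products. Extend it linearly, and by zero on the orthogonal complement, to a contraction $U$. Then $y_t=e^tx_t$ satisfies

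$$
y_t=x_0+\sigma\int_0^tU(g_s\otimes y_s)\,ds .
$$

Iteration writes $y_T$ as a sum of contractions applied to $S_r\otimes x_0$. Hence $\|y_T\|\le\|x_0\|\sum_r\|S_r\|$.

Let $R=\lceil2e\sigma T\rceil$. For $r>R$ we have $\|S_r\|\le(\sigma T)^r/r!\le2^{-r}$. The remaining terms sum to at most $\sqrt{(R+1)F(1)}$. The claim follows because $F(1)\ge1$. ∎

Define the nonlinear excess $\Delta=\log F(1)-2L$. Equations (A2) and (A4) give $\Delta\le2\sigma T$.

**Lemma 2.** *If $\Delta>0$, then*

$$
\log\frac{F(2)}{F(1)}\ge\frac{\Delta\log2}{4\log(4\sigma T/\Delta)} .
$$

*Proof.* Equation (A4) gives $\log F(z)\le2L+2\sigma T\sqrt z$. At $z_0=(\Delta/4\sigma T)^2\le1/4$, this implies $\log F(1)-\log F(z_0)\ge\Delta/2$. Since $F$ has nonnegative coefficients, $\log F$ is a convex function of $\log z$. Its slope between $z=1$ and $z=2$ is therefore at least its slope between $z=z_0$ and $z=1$. ∎

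To bound $\Delta$ from below, fix $0<\ell\le1/\sigma$. Consider the *cells* $E_j=[j\ell,(j+1)\ell]$ with $0\le j<J=\lfloor T/\ell\rfloor$. Define

$$
X(s,t)=\sigma\int_s^t\tilde g_r\,dr,\qquad\omega_j=\Big\|\iint_{s<t,\ s,t\in E_j}X(s,t)^{\otimes2}\,d\tau_s\,d\tau_t\Big\|^2,\qquad w=\sum_{j<J}\omega_j .
$$

We have $\tau(E_j)\le1$ and $\omega_j\le1$, so $w\le T/\ell$.

**Lemma 3.** $\Delta\ge c\,\ell w^2/T-M\log(2+T)$.

*Proof.* Fix an integer $1\le q\le w/2$. Write $*$ for a nonlinear factor, and keep in $F(1)$ only the words

$$
\mathsf e^{i_0}\,(\mathsf e{*}{*}\mathsf e)\,\mathsf e^{i_1}\cdots(\mathsf e{*}{*}\mathsf e)\,\mathsf e^{i_q},\qquad i_0,\dots,i_q\ge0,
$$

listed in order of increasing time. Different tuples $(i_l)$ give different words.

Symmetrize each nonlinear pair, which cannot increase the norm. If its two flanking linear factors are at times $s_l<t_l$, the ordered double integral of the pair becomes $\frac12X(s_l,t_l)^{\otimes2}$. Put $t_0=0$, $s_{q+1}=T$ and $\Gamma_l=\tau([t_l,s_{l+1}])$. The block $\mathsf e^{i_l}$ integrates to $\Gamma_l^{i_l}/i_l!$. Taking squared norms and summing over $(i_l)$ gives

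$$
F(1)\ge\iint\prod_{l=1}^q\frac{\langle X(s_l,t_l),X(s_l',t_l')\rangle^2}{4}\ \prod_{l=0}^q\beta\Big(\sqrt{\Gamma_l\Gamma_l'}\Big). \tag{A6}
$$

The integral is over two ordered sequences $s_1<t_1<\dots<s_q<t_q$ and $s_1'<t_1'<\dots<s_q'<t_q'$, with measure $d\tau$ in every variable.

The integrand is nonnegative, so we may restrict the domain. For each choice $j_1<\dots<j_q$, require $s_l,t_l,s_l',t_l'\in E_{j_l}$. These regions are disjoint up to null sets. In such a region, both $\Gamma_l$ and $\Gamma_l'$ are at least the mass $\Gamma_l^0$ of the $l$th gap left by the chosen cells. Moreover $L-q\le\sum_l\Gamma_l^0\le L$. Equation (A5) and the arithmetic–geometric mean inequality yield

$$
F(1)\ge\frac{e^{2L}}{8\sqrt{1+L}}\Big(\frac1{32e^2\sqrt{1+L/q}}\Big)^q\sum_{j_1<\dots<j_q}\omega_{j_1}\cdots\omega_{j_q}.
$$

Since $\omega_j\le1$, the last sum is at least $w(w-1)\cdots(w-q+1)/q!\ge(w/2q)^q$. Also $1+L/q\le2T/(\ell q)$. With an absolute constant $c_0>0$, we obtain

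$$
F(1)\ge\frac{e^{2L}}{8\sqrt{1+L}}\Big(c_0w\sqrt{\frac{\ell}{qT}}\Big)^q .
$$

Take $q=\lfloor c_1\ell w^2/T\rfloor$ with $c_1=\min\{1/2,c_0^2/e^2\}$. Then $q\le w/2$, and the last factor is at least $e^q$. If $q=0$, use $F(1)\ge F(0)$ and Eq. (A5) instead. ∎

## APPENDIX B: HARMONIC NUMBERS AND THE PROOF OF THEOREM 1

### 1. An identity for the derivatives of tanh

With $y=\tanh m$, write $\phi^{(j+1)}(m)=(1-y^2)Q_j(y)$. Then $Q_0=1$ and $Q_{j+1}=[(1-y^2)Q_j]'$. Thus $Q_j$ is a polynomial of degree $j$, with parity $(-1)^j$ and leading coefficient $(-1)^j(j+1)!$. Furthermore,

$$
\int_{-1}^1Q_j\,dy=0\qquad(j\ge1). \tag{B1}
$$

Let $P_r$ be the Legendre polynomial with $P_r(1)=1$. For $r\ge1$,

$$
\int_{-1}^1\frac{1-P_r^2}{1-y^2}\,dy=\int_{-1}^1\frac{1-P_r^2}{1-y}\,dy=\int_{-1}^1\frac{1-P_r}{1-y}\,dy=2H_r . \tag{B2}
$$

The first equality uses evenness. The second uses the orthogonality of $P_r$ to the polynomial $(1-P_r)/(1-y)$. For the third, integrate the Christoffel–Darboux formula [19]

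$$
\frac{P_{j-1}-P_j}{1-y}=\frac1j\sum_{i<j}(2i+1)P_i,
$$

which gives $2/j$, and sum over $j\le r$.

Now expand the even polynomial $(1-P_{k+1}^2)/(1-y^2)$ in $Q_0,Q_2,\dots,Q_{2k}$. By Eqs. (B1) and (B2), the coefficient of $Q_0$ is $H_{k+1}$. Hence there are numbers $b_1,\dots,b_k$, depending only on $k$, such that

$$
H_{k+1}\phi'(m)+\sum_{i=1}^kb_i\,\phi^{(2i+1)}(m)=1-P_{k+1}(\tanh m)^2\le1 . \tag{B3}
$$

### 2. Cells with high gain

Write $D_j=D(j\ell)$ for the variance at the start of cell $j$.

**Lemma 4.** *Let $a_*>1/H_{k+1}$. For every sufficiently small $\ell$ there is $c>0$ such that*

$$
\int_{E_j}a\,dt\ge a_*\ell\quad\Longrightarrow\quad\omega_j\ge c\min\{D_j,1\}^{4k}.
$$

*The permitted $\ell$ and the constant $c$ do not depend on the drive or the solution.*

*Proof.* Put $H=H_{k+1}$ and $\theta=(a_*-1/H)/4$. Let $E^-$ and $E^+$ be the initial and final segments of $E_j$ on which $\int a\,dt=\theta\ell$. They are disjoint. For $s\in E^-$ and $t\in E^+$ we have $\int_s^ta\,dr\ge(1/H+2\theta)\ell$. Average Eq. (B3) over the drive and the Gaussian variable, and integrate in time. This gives

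$$
\sum_{i=1}^kb_i\int_s^ta_{2i+1}(r)\,dr\le-2H\theta\ell .
$$

Let $\rho_r=D(r,j\ell)/D_j$. By Eq. (A3), $|\rho_r-1|\le e^{(1+\sigma)\ell}-1$ on $E_j$. Inserting the factors $\rho_r^{2i}$ therefore changes the left side by $O(\ell^2)$. For small $\ell$, some $i\le k$ must satisfy $|\int_s^ta_{2i+1}(r)\rho_r^{2i}dr|\ge c\ell$.

The vectors $u_i=(x_{j\ell}/\sqrt{D_j})^{\otimes2i}$ are orthonormal, and

$$
\langle X(s,t),u_i\rangle=\frac{\sigma D_j^{\,i}}{\sqrt{(2i+1)!}}\int_s^ta_{2i+1}(r)\rho_r^{2i}\,dr .
$$

Thus $\sum_{i\le k}\langle X(s,t),u_i\rangle^2\ge c\ell^2\min\{D_j,1\}^{2k}$ on $E^-\times E^+$. This set has $\tau\otimes\tau$ measure $(\sigma\theta\ell)^2$, and the sum is nonnegative elsewhere. Pairing the tensor that defines $\omega_j$ with $\sum_{i\le k}u_i\otimes u_i$, whose norm is $\sqrt k$, proves the claim. ∎

### 3. Sustained variance requires such cells

**Lemma 5.** *Under the assumptions of Theorem 1, there is $\ell>0$, depending only on $\sigma$ and $k$, for which $w\ge cT\overline D_T^{\,4k}-M$.*

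*Proof.* Choose $\epsilon>0$ with $(1-2\epsilon)/\sigma>1/H_{k+1}$. Call cell $j$ *active* if $D_{j+1}\ge e^{-2\epsilon\ell}D_j$. By Eq. (A3), the average of $\sqrt{B_1(t,t)}$ over an active cell is at least $(1-\epsilon)/\sigma$. Take $\ell$ small enough that $D(t)\le4D_j$ throughout each cell and that both applications of Lemma 4 below are allowed.

Suppose first that an active cell has $\sqrt{D_j}\le\epsilon/2\sigma$. Equation (A2) gives $\sqrt{B_1(t,t)}\le a(t)+\epsilon/\sigma$. The average of $a$ is then at least $(1-2\epsilon)/\sigma$, and Lemma 4 applies.

Suppose instead that $\sqrt{D_j}>\epsilon/2\sigma$. By Eq. (A2) and Jensen's inequality, the average of $a$ is at least $(1-\epsilon)^2/\sigma^2$. Apply Lemma 4 with an index $k'$ such that $H_{k'+1}>\sigma^2/(1-\epsilon)^2$. It gives $\omega_j\ge c$.

Since $D$ is bounded, $\omega_j\ge cD_j^{4k}$ in both cases. Hence every cell, active or not, satisfies

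$$
D_{j+1}^{4k}\le e^{-8k\epsilon\ell}D_j^{4k}+M\omega_j .
$$

Summing gives $\sum_{j\le J}D_j^{4k}\le M(1+w)$, and so $\int_0^TD(t)^{4k}dt\le M(1+w)$. Jensen's inequality completes the proof. ∎

### 4. Proof of Theorem 1

Lemma 1 and $Z[A]\ge F(2)$ give

$$
K(T)\ge\frac{D(T)}{D(0)}\,\frac{1}{M(1+T)}\,\frac{F(2)}{F(1)} . \tag{B4}
$$

For $T\le1$, Eq. (6) follows from $F(2)\ge F(1)$. For $T\ge1$, Lemmas 3 and 5 give

$$
\Delta\ge c_2T\overline D_T^{\,8k}-M_2\log(2+T).
$$

If the first term is less than twice the second, then $T\overline D_T^{\,p}\le M\log(2+T)$, and $F(2)\ge F(1)$ again suffices. Otherwise $\Delta/T\ge c_2\overline D_T^{\,8k}/2$. Since $p>8k$, we have $y/\log(4\sigma/y)\ge cy^{p/8k}$ for $0<y\le2\sigma$. Lemma 2 then gives $\log[F(2)/F(1)]\ge cT\overline D_T^{\,p}$. This proves Eq. (6).

For Eq. (7), let $t_*$ be the last time in $[0,T]$ with $D(t_*)\ge\overline D_T/2$. Then $\int_0^{t_*}D\,dt\ge T\overline D_T/2$, so

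$$
t_*\overline D_{t_*}^{\,p}\ge T(\overline D_T/2)^p .
$$

Equation (A3) implies $\overline D_T\ge cD(0)/T$, so $D(t_*)/D(0)\ge c/T$. Applying Eq. (6) at $t_*$ proves Eq. (7).

If $\overline D>0$, take times $T\to\infty$ with $\overline D_T\to\overline D$. The maximizing times in Eq. (7) tend to infinity and are at most $T$. Hence $\lambda\ge c\overline D^{\,p}$. ∎

## APPENDIX C: CONSTRUCTION OF THE INPUTS IN THEOREM 3

Let $y_1,\dots,y_k$ be the zeros of $P_k$. Gauss–Legendre quadrature [19] provides symmetric positive weights $\pi_i$ such that $\sum_i\pi_iR(y_i)=\frac12\int_{-1}^1R\,dy$ for every polynomial $R$ of degree at most $2k-1$. Define

$$
\nu^{(k)}=\frac1{H_k}\sum_{i=1}^k\frac{\pi_i}{1-y_i^2}\,\delta_{\operatorname{artanh}y_i}.
$$

Quadrature applied to Eq. (B2) shows that this symmetric measure has mass one. Moreover,

$$
\int\phi^{(j+1)}d\nu^{(k)}=\frac1{H_k}\sum_i\pi_iQ_j(y_i).
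$$

The right side equals $1/H_k$ for $j=0$, and vanishes for $1\le j\le2k-1$ by Eq. (B1). For $j=2k$ it is negative. Indeed, $Q_{2k}-\alpha_0P_k^2$ has degree below $2k$ for some $\alpha_0>0$, so the sum equals $-\frac{\alpha_0}2\int_{-1}^1P_k^2\,dy$.

Choose $k'>k$ with $H_{k'}>\sigma$. For small $\delta>0$, take the mixture $\nu$ of $\nu^{(k)}$ and $\nu^{(k')}$ for which $\int\phi'd\nu=(1+\delta)/\sigma$. The weight of $\nu^{(k)}$ stays bounded away from zero as $\delta\to0$. The effective activation is odd and has bounded derivatives, so

$$
f(x):=\int\phi(m+x)\,\nu(dm)=\frac{1+\delta}\sigma x-\alpha x^{2k+1}+O(|x|^{2k+3}),
$$

where $\alpha$ lies between two positive constants independent of $\delta$. For small $D=D(t)$, Gaussian averaging gives

$$
\sigma^2B_1(t,t)\le(1+\delta)^2-c_3D^k,\qquad\sigma a\ge1+\delta-MD^k,\qquad A(t,t)\le a^2+MD^{2k}. \tag{C1}
$$

The first bound uses $B_1(t,t)=\mathbb Ef(x_t)^2/D$. The other two use $|f'(x)-f'(0)|\le Mx^{2k}$.

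Set $\delta=c_3\varepsilon^k/4$ and $D(0)=\varepsilon$. At $D=\varepsilon$, the first bound is $(1-\delta)^2<1$. By Eq. (A3), $D(t)\le\varepsilon$ for all $t$.

For the standard solution, $D(t,s)/\varepsilon$ satisfies Eq. (5) with $B_1$ in place of $A$. Therefore

$$
1\ge D(T)/\varepsilon=e^{-2T}F(1)\ge e^{-2T}\beta(L),
$$

and Eq. (A5) gives

$$
L\le T+M\log(2+T). \tag{C2}
$$

Combining Eq. (C2) with the second bound in Eq. (C1) yields $\liminf_TT^{-1}\int_0^TD^kdt\ge c\varepsilon^k$. Since $D^k\le\varepsilon^{k-1}D$, we obtain $\liminf_T\overline D_T\ge c\varepsilon$.

For small $\varepsilon$ we have $a\ge1/2\sigma$, so $\sqrt{A(t,t)}\le a+M\varepsilon^{2k}$. Equations (A4) and (C2) now give the last inequality in Eq. (11).

Finally, let $m(t)$ cycle rapidly through the atoms of $\nu$, spending the prescribed fraction of time at each, with short smooth transitions. The input $I_{\rm c}=m+\dot m$ produces this mean activity. As the frequency grows and the fraction of time spent in transitions shrinks, the average of $\phi(m(t)+\cdot)$ over any fixed interval converges to $f$ in $C^1$. By the continuity established in Appendix D, the functions $D$ and $K$ converge on $[0,T]$. For $b=0$ we have $G_n=n^{-1}\|\Phi(t,0)\|_F^2$, and Proposition 1 completes the proof. ∎

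## APPENDIX D: THE LIMIT OF LARGE NETWORKS

In this appendix, constants may depend on $T$ unless they are taken from Theorem 1.

### 1. The standard solution

Take independent standard Gaussians $\zeta_0,\zeta_1,\dots$. Let $U$ be a linear isometry from their $L^2$ space into the closed span of $\zeta_2,\zeta_3,\dots$, and put $\mathcal W\psi=\sigma U(\psi-\mathbb E\psi)$. Picard iteration solves

$$
\dot x=-x+\mathcal W\phi_t(x),\qquad\dot u=-u+\mathcal W\big(\phi_t'(x)u\big),\qquad x_0=\sqrt{D_0}\,\zeta_0,\quad u_0=\zeta_1 . \tag{D1}
$$

Both processes lie in the Gaussian span. The process $x$ is the standard solution.

If a variable $u$ in this span is orthogonal to every $x_s$, it is independent of the process $x$. Then $\phi_t'(x_t)u$ is orthogonal to all functions of that process, so $\mathcal W(\phi_t'(x_t)u)$ is again orthogonal to every $x_s$. Hence the solution $u$ is independent of $x$, and $\mathbb E\,u_tu_s=K(t,s)$.

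### 2. Proof of Proposition 1

We use the following case of Yang's master theorem [20, Theorem 5.4]. Start with vectors of independent Gaussian entries, independent of $\mathcal J$. Form a fixed finite sequence $\xi^l=n^{-1/2}\mathcal J\psi^l$, where each $\psi^l$ is a fixed, polynomially bounded, coordinatewise function of the preceding vectors. Then empirical averages of polynomially bounded functions converge almost surely to Gaussian expectations. In the limit, the $\xi^l$ are centered, are independent of the initial variables, and have covariances $\mathbb E\,\psi^l\psi^{l'}$.

Give $\mathbb R^n$ the norms of the uniform probability measure. We work on the event $\|n^{-1/2}\mathcal J\|_{\rm op}\le3$, whose probability tends to one. Let $z$ be an independent standard Gaussian vector. The pair $x$ and $u=\Phi(t,0)z$ obeys the differential equations (D1) with $\mathcal W=W$, except that the arguments of $\phi_t$ and $\phi_t'$ are shifted by $v$. This shift changes their values by at most $2\sqrt{s_n/n}$ in $L^2$.

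Divide $[0,T]$ into steps of length $\delta$, and let $f_l$ be the average of $\phi_t$ over step $l$. Every such function satisfies $|f|,|f''|\le1$ and $0\le f'\le1$. By the Arzelà–Ascoli theorem, it lies within $\delta$, in $C^1[-1/\delta,1/\delta]$, of a member $\hat f_l$ of a fixed finite family of such functions. Consider the finitely many schemes

$$
\hat x^{l+1}=(1-\delta)\hat x^l+\delta\,\mathcal W\hat f_l(\hat x^l),\qquad\hat u^{l+1}=(1-\delta)\hat u^l+\delta\,\mathcal W\big(\hat f_l'(\hat x^l)\hat u^l\big).
$$

In their network versions, replace $\mathcal W\psi$ by $\sigma n^{-1/2}\mathcal J(\psi-\bar\psi\mathbf 1)$, where $\bar\psi$ is the corresponding expectation in the Gaussian scheme.

The master theorem shows that the empirical moments of each network scheme converge to those of its Gaussian version. In particular, $\|\hat x^l\|_2$ and $\|\hat u^l\|_4$ are at most $M+o(1)$, with $M$ independent of $\delta$. The coordinates are exchangeable, so the mean of each $\psi$ over either population also converges to $\bar\psi$. The replacement therefore differs from $W\psi$ by $o(1)$.

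We now compare the schemes with the differential equations. The estimates are the same in both settings, and are uniform in the drive and in $v$. Over one step, $x$ and $u$ move by $O(\delta)$ in $L^2$. By Chebyshev's inequality, $(f_l-\hat f_l)(\hat x^l)$ and $(f_l'-\hat f_l')(\hat x^l)$ are $O(\delta)$ in $L^2$. Thus $e_l=\|x(l\delta)-\hat x^l\|_2$ satisfies

$$
e_{l+1}\le(1+M\delta)e_l+M\delta^2+o(1),
$$

which gives $e_l\le M\delta+o(1)$.

For $|\psi|\le1$, Hölder's inequality gives $\|\psi\hat u^l\|_2\le\|\psi\|_2^{1/2}\|\hat u^l\|_4$. Apply this to the differences of the gains. Then $e_l'=\|u(l\delta)-\hat u^l\|_2$ satisfies

$$
e'_{l+1}\le(1+M\delta)e_l'+M\delta^{3/2}+o(1),
$$

which gives $e_l'\le M\sqrt\delta+o(1)$.

Letting $n\to\infty$ and then $\delta\to0$ proves the uniform convergence of $D_n$ and of $n^{-1}|\Phi(t,0)z|^2$. The same estimates show that drives with close step averages have close $D$ and $K$, which is the continuity used in Appendix C.

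It remains to remove $z$. Fix a tolerance. With probability tending to one over $(\mathcal J,x(0))$, the uniform approximation holds for a set of $z$ of probability above $1/2$. For any one protocol and time, $n^{-1}|\Phi z|^2$ has mean $n^{-1}\|\Phi\|_F^2$ and variance at most $2\|\Phi\|_{\rm op}^4/n\le M/n$. Hence some $z$ in that set also brings it within the tolerance of its mean. This proves the proposition. ∎

### 3. Proof of Theorem 2

We show that feedback through the mean activity cannot hide the amplification. Let $Y(t)=\partial h(t)/\partial h(0)$ and $\Lambda_t=\operatorname{diag}\phi'(h(t))$. Put $y=\max_{t\le T}\|Y(t)\|_F\ge\sqrt n$.

Define $\mu(t)\in\mathbb R^n$ by $\dot\mu^T=-\mu^T+b^T\Lambda_tY$ and $\mu(0)=0$. The matrix $Y_1=Y-\mathbf 1\mu^T$ obeys $\dot Y_1=-Y_1+W\Lambda_tY$. Hence $\|Y_1\|_F\le(1+3\sigma)y$ and $\|\mathbf 1\mu^T\|_F\le(2+3\sigma)y$, whatever the size of $b$. Variation of constants gives

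$$
Y(t)-\Phi(t,0)=\mathbf 1\mu(t)^T+\int_0^t\Phi(t,s)W\Lambda_s\mathbf 1\mu(s)^Tds .
$$

The first term and the integrand have rank at most one, so the right side has nuclear norm at most $My$. Take its Frobenius inner product with $\Phi=\Phi(t,0)$, whose operator norm is at most $M$. This gives $y\|\Phi\|_F\ge\|\Phi\|_F^2-My$, and hence $y\ge\|\Phi\|_F-M$.

Proposition 1 now yields $\max_{t\le T}G_n(t)\ge\max_{t\le T}K(t)-o(1)$, uniformly over protocols. It also gives $T^{-1}\int_0^TD_n\,dt=\overline D_T+o(1)$. Apply Eq. (7), whose constants do not depend on $T$. Since $T\ge2$, increasing its constant $M$ by one absorbs both errors. ∎
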